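# Large inhibitory pulses trigger global oscillations at every in-degree in the shot-noise mean field of quadratic integrate-and-fire networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse inhibitory networks of quadratic integrate-and-fire neurons display, in numerical studies, global oscillations at low in-degree that the diffusion approximation misses. We give a rigorous theory of this regime for the shot-noise mean-field equation. The in-degree $K>0$ is arbitrary but fixed. The ratio $\alpha$ of the pulse amplitude to the square root of the drive is large, beyond a threshold depending on $K$. We prove that the unique asynchronous state is unstable, and we determine all its unstable eigenvalues asymptotically. They form about $[\alpha(K+1)\ln(K+1)/2\pi]^{1/2}$ pairs, near the harmonics of the free neuron. Small periodic solutions exist at a high harmonic, and for generic initial data the firing rate oscillates forever. We also derive a non-linear envelope equation for the waveform, valid on time scales of order $\alpha$ while the rate stays bounded. It obeys a reversed H-theorem, and it blows up in finite time for nearly uniform initial phases. Resetting neurons in clusters is by itself neutral. The rhythm is amplified by the neurons that are too close to firing to be reset.

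## I. Introduction

Inhibitory populations can oscillate collectively while each neuron fires irregularly. The classical theory of this phenomenon combines a synaptic delay with the diffusion approximation (DA) of the input [1]. For quadratic integrate-and-fire (QIF) neurons no delay is needed [2], but the DA produces global oscillations (GOs) only for in-degrees above about two hundred [3,4].

Goldobin, di Volo and Torcini [4], and then Goldobin, Ageeva, di Volo, Tixidre and Torcini [5], retained the discrete pulses in a *complete mean field* (CMF). Solving its Fourier truncations numerically, they found GOs at all the in-degrees they examined, provided the drive is weak. At low in-degree the frequency is close to that of a free neuron, and many modes are almost undamped. They attributed this regime to *cluster activation*: one large pulse aligns its targets, which then travel to threshold together.

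To our knowledge no analytical theory covers this regime. The two-cumulant reduction of the CMF is accurate only at larger drive, and the Ott–Antonsen reduction shows no instability [6]. Rigorous work on oscillations concerns other settings, such as stochastic firing [7] or long delays [8]. For finite jumps [9] and for superlinear drifts [10], it addresses well-posedness, steady states and weak coupling.

Here we analyze the CMF at any fixed $K>0$, for large pulses or, equivalently, weak drive. We prove four groups of results.

1. The asynchronous state is unstable, and its whole unstable spectrum has explicit asymptotics (Theorem 1). Thus the CMF has no minimal in-degree for instability.
2. Periodic solutions of small amplitude and high frequency exist (Theorem 2). For a residual set of initial data the rate never converges (Theorem 3).
3. While the rate is bounded, it follows an explicit envelope equation, with the frequency of the free neuron and $\ln(K+1)/K$ spikes per neuron per cycle (Theorem 4).
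4. The envelope equation amplifies every non-constant waveform. Nearly uniform initial phases produce bursts whose height, relative to the mean rate, diverges with the pulse size (Theorem 5).

The main tool is an exact identity for the cumulative distribution over one free period. Cumulative distributions have been used for pulse-coupled oscillators with infinitesimal pulses [11]. Describing a waveform that changes slowly from cycle to cycle is a familiar idea for systems with long delay [12].

Section II introduces the model. Section III contains the exact identities and the linear and weakly non-linear analysis. Section IV treats the non-linear dynamics, and Section V discusses the mechanism and the limits of the results. Two longer estimates are in Appendices A and B.

## II. Model and Methods

### A. The mean-field model

Each neuron obeys $\dot V=V^2+I$ with $I=i_0\sqrt K>0$. It receives pulses $V\to V-g$, with $g=g_0/\sqrt K$, at the Poisson rate $K\nu(t)$. The CMF of [4,5] is

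$$\partial_tP+\partial_V[(V^2+I)P]=K\nu\,[P(V+g,t)-P(V,t)],\qquad \nu=\lim_{V\to\infty}V^2P .\tag{1}$$

We measure time in units of $1/\sqrt I$ and set $V=\sqrt I\cot x$. Then $x\in[0,\pi]$ is the time left until the next spike in the absence of pulses. The free period is $\pi$, and we regard $x$ as a point of $\mathbb T=\mathbb R/\pi\mathbb Z$. A pulse sends $\sigma(x)$ to $x$, where

$$\cot\sigma(x)=\cot x+\alpha,\qquad \alpha=\frac{g}{\sqrt I}=\frac{g_0}{\sqrt{i_0}\,K^{3/4}} .\tag{2}$$

The map $\sigma$ is an analytic diffeomorphism of the circle. It fixes $0$ and satisfies $\sigma(x)\le x$ on $[0,\pi]$.

Let $q$ be $K$ times the density of $x$, and let $r=K\nu/\sqrt I$. With $Jq=\sigma'\,q\circ\sigma$, Eq. (1) becomes

$$\partial_tq=\partial_xq+r\,(Jq-q),\qquad r(t)=q(0,t),\qquad \int_0^\pi q\,dx=K.\tag{3}$$

This is a translation group perturbed by a bounded quadratic map on $C(\mathbb T)$. It therefore has unique local mild solutions in both time directions, depending smoothly on the data. Forward in time it preserves

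$$\mathcal P=\Big\{q\in C(\mathbb T):\ q\ge0,\ \int q=K\Big\}.$$

Throughout we write

$$\varepsilon=\frac1\alpha,\quad \ell=\ln\alpha,\quad \eta=\varepsilon^2\ell,\quad L=\ln(K+1),\quad \rho=\frac L\pi,\quad c=\frac K{K+1}.$$

The positive constants $C$ and $c_1$, and those implicit in $O(\cdot)$, may depend on $K$ but not on $\alpha$.

### B. Geometry of a large pulse

Set $\phi(y)=\sigma(\pi-y)$, so that $\cot\phi(y)=\alpha-\cot y$. This is a decreasing involution of $[0,\pi]$, and $\phi=\pi-\sigma^{-1}$.

**Lemma 1.** *As $\varepsilon\to0$:*

*(a) $\phi(2\varepsilon)\le2\varepsilon$, $\phi(2\varepsilon)\sim2\varepsilon$, and $\phi\sim\varepsilon$ uniformly on $[\sqrt\varepsilon,\pi-\sqrt\varepsilon]$;*

*(b) $\|\sigma-\bar\sigma\|_{L^1}\le C\eta$, where $\bar\sigma=\varepsilon$ on $[0,\pi-\varepsilon]$ and $\bar\sigma=\pi$ on $(\pi-\varepsilon,\pi]$.*

*Proof.* Part (a) follows directly from (2). For (b), the interval $[0,2\varepsilon]$ contributes $O(\varepsilon^2)$. On $[2\varepsilon,\pi-2\varepsilon]$ we have $|\cot x|\le\alpha/2$, hence $|\sigma-\varepsilon|\le C\varepsilon^2(1+|\cot x|)$. This bound integrates to $O(\eta)$.

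For $y=\pi-x\le2\varepsilon$, put $y_*=\arctan\varepsilon=\varepsilon+O(\varepsilon^3)$. Then $|\alpha-\cot y|\ge c_1|y-y_*|/\varepsilon^2$. So $\phi(y)$ lies within $\min(\pi,C\varepsilon^2/|y-y_*|)$ of $\pi$ if $y<y_*$, and of $0$ if $y>y_*$. This also integrates to $O(\eta)$. ∎

Thus a large pulse restarts a neuron as if it had fired a time $\varepsilon$ earlier, unless the neuron is within a time $\varepsilon$ of its next spike.

## III. Mean-field description

### A. Exact relations over one cycle

Define

$$Q(x,t)=\int_0^xq,\qquad E(t)=\exp\int_0^tr,\qquad w=E'=rE,\qquad \Delta(t)=\int_t^{t+\pi}r .$$

Equation (3) gives

$$\partial_tQ=q-r+r\,(Q\circ\sigma-Q),\tag{4}$$

$$(\partial_t-\partial_x)(Eq)=w\,Jq.\tag{5}$$

Integrate (5) along a characteristic, and then in $x$. For $0\le x\le\pi$ we obtain

$$w(t+x)=E(t)\,q(x,t)+\int_0^xw(t+y)\,Jq(x-y,t+y)\,dy,\tag{6}$$

$$E(t+x)=E(t)[1+Q(x,t)]+\int_0^xw(t+y)\,Q(\sigma(x-y),t+y)\,dy.\tag{7}$$

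By (4), the function $t\mapsto Q(s-t,t)+\ln E(t)$ is non-increasing. Together with (6) and (7), this yields

$$L\le\Delta(t)\le K,\qquad q(x,t)\le e^Kr(t+x).\tag{8}$$

Since $\|q(t)\|_\infty\le\|q(0)\|_\infty E(t)^{\|J\|}$, solutions in $\mathcal P$ are global. Moreover $\int\sigma=O(\varepsilon)$, so (7) shows that

$$\Delta=L+O(\varepsilon)\quad\text{as long as } r=O(1).\tag{9}$$

A stationary state with rate $s$ solves the equation of Frisch and Lloyd [13],

$$q(x)=s+s\int_{\sigma(x)}^xq .\tag{10}$$

This Volterra equation has a unique solution $q^{(s)}$. It is a power series in $s$ with non-negative coefficients, and $s\le q^{(s)}\le se^{sx}$. Its mass therefore increases from $0$ to $\infty$, with derivative at least $\pi$.

Hence there is exactly one asynchronous state $q_*\in\mathcal P$. By (8) and (9), its rate is $r_*=\rho+O(\varepsilon)$.

### B. Linear stability of the asynchronous regime

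We linearize (3) at $q_*$, on perturbations of zero mass.

**Theorem 1.** *Fix $K>0$ and put $n_c=\sqrt{\rho(K+1)\alpha/2}$. For all sufficiently large $\alpha$ there are eigenvalues*

$$\lambda_n=2in+\frac{c\varepsilon}\pi\Big[2in+\frac{2in\rho}{\rho+2in}-\rho\frac{n^2}{n_c^2}\Big]+O(n\eta),\qquad1\le n\le2n_c .\tag{11}$$

*Every eigenvalue with non-negative real part is one of these or its conjugate. In particular,*

$$\operatorname{Re}\lambda_n=\frac{c\rho\varepsilon}\pi\Big[\frac{4n^2}{\rho^2+4n^2}-\frac{n^2}{n_c^2}\Big]+O(n\eta).$$

*Thus $\operatorname{Re}\lambda_1>0$, and there are $n_c+O(\ln\alpha)$ unstable pairs.*

*Proof.* In this proof $r=r_*$ and $z=\lambda+r$.

*Step 1: the characteristic function.* Perturb $Q$ by $\mu(x)e^{\lambda t}$ and the rate by $\delta r\,e^{\lambda t}$. Equations (4) and (10) give

$$\mu'=z\mu-r\,\mu\circ\sigma+(\delta r/r)\,q_*,\qquad\mu(0)=0 .$$

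Since $\sigma(x)\le x$, this is a Volterra problem. It forces $\mu=0$ if $\delta r=0$, so we normalize $\delta r=r$. The eigenvalues are then the zeros of the entire function

$$\mathcal D(\lambda)=\mu(\pi)=\int_0^\pi e^{z(\pi-y)}\,[q_*(y)-r\mu(\sigma(y))]\,dy.\tag{12}$$

Indeed, $v=\mu'$ satisfies

$$v(x)=re^{zx}+r\int_0^xe^{z(x-y)}(q_*-Jq_*-Jv)(y)\,dy,\qquad v(\pi)=r+\lambda\mathcal D,\tag{13}$$

so $v$ is a periodic eigenfunction of zero mass when $\mathcal D=0$.

For $\operatorname{Re}z\ge0$, the substitution $y\to\sigma(y)$ in (13) and Gronwall's lemma give $|v(x)|\le Ce^{x\operatorname{Re}z}$. If $\operatorname{Re}\lambda\ge\Lambda>0$, inserting this bound into (13) yields

$$\big|e^{-z\pi}\lambda\mathcal D/r-1\big|\le\frac C\Lambda+C\int_0^\pi e^{-\Lambda(\sigma^{-1}(x)-x)}dx\le C\Big(\frac1\Lambda+\varepsilon\Big).$$

Here we used $\sigma^{-1}(x)\ge\pi-2\varepsilon$ for $x\ge2\varepsilon$. For a large fixed $\Lambda$ it therefore suffices to study the strip $-\rho/2\le\operatorname{Re}\lambda\le\Lambda$. In this strip $|v|\le C$.

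*Step 2: expansion in the strip.* Both $\mu$ and $Q_*$ are uniformly Lipschitz. By Lemma 1(b), replacing $\sigma$ by $\bar\sigma$ in their arguments costs $O(\eta)$ in $L^1$.

Since $Q_*(\varepsilon)=r\varepsilon+O(\varepsilon^2)$, Eq. (10) gives, up to $O(\eta)$ in $L^1$,

$$q_*=r(1-r\varepsilon)e^{rx}\ \text{ on }[0,\pi-\varepsilon],\qquad q_*=r\ \text{ on }(\pi-\varepsilon,\pi].$$

By (13), $\mu(\varepsilon)=r\varepsilon+O(|z|\varepsilon^2)$. In (12) this value multiplies $(e^{z\pi}-e^{z\varepsilon})/z$, while $\mu(\pi)=\mathcal D$ multiplies a quantity of order $\varepsilon$.

Put $X=e^{\lambda\pi}-1$, $Y=e^{\lambda\varepsilon}-1$ and $A=(1-r\varepsilon)e^{r\pi}=K+1+O(\varepsilon)$. Then (12) becomes

$$(1+O(\varepsilon))\frac{\mathcal D}r=\frac{AX-(A-1)Y}\lambda-\frac{r\varepsilon}z\,[(K+1)X+K]+O(\eta).$$

Multiply by $\lambda$, divide by the total coefficient of $X$, and use $Y=O(|\lambda|\varepsilon)$. This defines an analytic function $F=(1+O(\varepsilon))\lambda\mathcal D/[\rho(K+1)]$ that satisfies, uniformly in the strip,

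$$F(\lambda)=e^{\lambda\pi}-(1-c+ce^{\lambda\varepsilon})-c\varepsilon\frac{\rho\lambda}{\lambda+\rho}+O(|\lambda|\eta).\tag{14}$$

*Step 3: the zeros.* Let $\omega=|\operatorname{Im}\lambda|$. For $\operatorname{Re}\lambda\ge0$ and $\omega\le\alpha$ we have

$$|1-c+ce^{\lambda\varepsilon}|\le|e^{\lambda\pi}|-c_1\omega^2\varepsilon^2 .$$

If $\omega\ge B\sqrt\alpha$ with $B$ a large constant, this gap dominates the last two terms of (14). The range $\omega\ge\alpha$ is treated in Appendix A. Together the two estimates give

$$|F(\lambda)|\ge c_1\max\{\varepsilon,\min(\omega\varepsilon^2,1)\}\qquad(0\le\operatorname{Re}\lambda\le\Lambda,\ \ \omega\ge B\sqrt\alpha).\tag{15}$$

We may assume $B\sqrt\alpha>5n_c$.

For $\omega\le2B\sqrt\alpha$ we have $F=e^{\lambda\pi}-1+O(|\lambda|\varepsilon)$. By Rouché's theorem, $F$ has one simple zero $2in+O(|n|\varepsilon)$ near each point $2in$, and no other zeros. The zero at the origin comes from the factor $\lambda$ and is not an eigenvalue.

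Finally, take the logarithm in $F=0$ and use

$$\ln(1-c+ce^\theta)=c\theta+\tfrac12c(1-c)\theta^2+O(\theta^3).$$

Since $n^3\varepsilon^3=O(n\varepsilon^2)$, this gives (11) for all these zeros. Their real parts are positive for $n\le n_c-C\ell$ and negative for $n\ge n_c+C\ell$. ∎

### C. Weakly non-linear analysis

A Hopf theorem gives periodic solutions only near a critical parameter value. Here some mode with $n\approx n_c$ is almost critical for every large $\alpha$, which allows a uniform construction.

**Theorem 2.** *Fix $K>0$. For every sufficiently large $\alpha$, Eq. (3) has a positive, non-constant periodic solution. Its rate has amplitude of order $\alpha^{-1/8}$ and angular frequency $2n+o(1)$, for an integer $n\sim n_c$.*

*Proof.* Put $\gamma=\varepsilon^{1/8}$ and choose an integer $n$ with $n^2/n_c^2=1-\gamma^2+O(\sqrt\varepsilon)$. For $|\theta|\le1$ define $\omega$ by

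$$\omega(\pi-c\varepsilon)=2\pi n+\varepsilon\gamma^2\theta .$$

For each fixed integer $m\ne0$, Eq. (14) gives

$$F(im\omega)/\varepsilon=c\rho\,[m^2(1-\gamma^2)-1]+im\gamma^2\theta+O(\sqrt\varepsilon\,\ell).\tag{16}$$

Hence the lower bound in (15) holds at all the frequencies $|m|\omega$ with $|m|\ge2$.

*Step 1: an equation for the rate alone.* We work in the Banach algebra of $2\pi/\omega$-periodic functions with norm $\|f\|=\sum|\hat f_m|$. Prescribe a complex rate $r=r_*+a$ with $\|a\|\le1$.

Divided by $E(t)$, Eq. (6) is a Volterra equation for $x\mapsto q(x,\cdot)$. Its solution is analytic in $a$, and it is bounded uniformly in $\varepsilon$ by Gronwall's lemma. It also satisfies (4), (5) and (7).

The mass $\mathcal K(t)=Q(\pi,t)$ obeys $\mathcal K'=q(\pi,t)-r(t)$. So a real $a$ gives a periodic solution of (3) whenever $\mathcal K\equiv K$. For small $a$ this solution is positive, because $|q-q_*|\le C\|a\|$.

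Define

$$S(t)=\int_t^{t+\varepsilon}r,\qquad H(t)=\int_0^\pi\frac{w(t+y)}{E(t)}S(t+y)\,dy,$$

$$\Psi_0(t)=\mathcal K(t)-K+\int_0^\varepsilon\frac{w(t+y)}{E(t)}\,[\mathcal K(t+y)-K]\,dy .$$

We have $Q(\varepsilon,\cdot)=S+O(\varepsilon^2)$. By (7) and Lemma 1(b), it follows that $e^\Delta-\Psi_0=K+1+KS+H+O(\eta)$. Therefore

$$\Psi:=\Delta-\ln(e^\Delta-\Psi_0)=\Delta-L-cS-\frac H{K+1}+N,$$

where $\|N\|\le C\eta$. Also $\|N'\|\le C$, since $\mathcal K'$ is bounded. The identity

$$H'=-rH+e^\Delta\,(rS)(t+\pi)-rS\tag{17}$$

shows that $\|H\|+\|H'\|\le C\varepsilon$.

If $\Psi=0$, then $\Psi_0=0$, and hence $\mathcal K\equiv K$. By Step 1 of Theorem 1, the derivative of $\Psi$ at $a=0$ multiplies harmonic $m$ by $(1+O(\varepsilon))F(im\omega)/(im\omega)$. It multiplies the mean by $\pi+o(1)$. Only $H$ and $N$ are non-linear in $a$.

*Step 2: the harmonics $m\ne\pm1$.* Write $a=2\delta\cos\omega t+b$, with $\hat b_{\pm1}=0$ and $\rho/2\le\delta/\gamma\le\rho$. Divide the equations for $m\ne\pm1$ by their multipliers.

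Let $\tilde H$ and $\tilde N$ be the parts of $H$ and $N$ of degree at least two in $a$. By (15), the resulting fixed-point map for $b$ is bounded by

$$C\big(\|\tilde H\|+\varepsilon^{-1}\|\tilde H'\|+\varepsilon^{-2}\|\tilde N\|+\|\tilde N'\|\big)\le C\ell\|a\|^2 .$$

The last inequality uses Cauchy estimates, which also give the Lipschitz constant $C\ell\|a\|\to0$. The uniform contraction principle yields a real solution $b=O(\ell\delta^2)$, continuous in $(\delta,\theta)$. Its mean is $O(\varepsilon\delta^2)$.

*Step 3: the first harmonic.* The contribution of $\tilde N'/\varepsilon$ to a fixed harmonic is $O(\sqrt\varepsilon\,\ell\delta^2)=o(\delta^3)$. The Taylor terms of $H'/\varepsilon$ are uniformly bounded multilinear maps that commute with time shifts. So, up to $O(\ell^2\delta^4)$, only the harmonics $\pm1,\pm2$ of $a$ enter the non-linear part of the equation for $m=1$.

Consider trigonometric polynomials $a$ of bounded degree and zero mean. On these, the shifts by $\pi$ and by $\varepsilon$ tend to the identity, and $H/\varepsilon\to K\langle r^2\rangle/\rho$, where $\langle\cdot\rangle$ is the time average. By (17),

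$$\frac{\tilde H'}{(K+1)\varepsilon}\ \longrightarrow\ c\Big[a^2-\langle a^2\rangle-\frac{a\langle a^2\rangle}\rho\Big],$$

and the Taylor coefficients converge as well.

With (16), the second harmonic gives $\hat b_2=(1+o(1))\,\delta^2/(3\rho)$. The first harmonic then gives

$$\delta F(i\omega)/\varepsilon=c\,(2\delta\hat b_2-2\delta^3/\rho)+o(\delta^3).$$

Equivalently,

$$-c\rho+\frac{4c}{3\rho}\Big(\frac\delta\gamma\Big)^2+i\theta=o(1).$$

The real part of the left side changes sign between $\delta/\gamma=\rho/2$ and $\delta/\gamma=\rho$. The imaginary part changes sign between $\theta=-1$ and $\theta=1$. The Poincaré–Miranda theorem provides a solution. ∎

## IV. Global oscillations

### A. Generic solutions oscillate forever

**Theorem 3.** *Suppose that $q_*$ has an eigenvalue with positive real part, as it does for each $K>0$ when $\alpha$ is large. Then there is $\delta=\delta(K,\alpha)>0$ such that*

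$$\limsup_{t\to\infty}r(t)-\liminf_{t\to\infty}r(t)\ge\delta$$

*for a residual, hence dense, set of initial data in $\mathcal P$ with the uniform topology.*

*Proof.* Here constants may depend on $\alpha$.

*Step 1: the rate controls the density.* If the inequality fails with $\delta\le1$, then $|r-s|\le\delta$ for $t\ge t_0$, for some constant $s\le K/\pi$. By (8), $q$ is bounded for $t\ge t_0$.

Subtract (6) for $q^{(s)}$ from (6) for $q$, each divided by its own $E(t)$. The function $d(x)=\sup_{t\ge t_0}|q(x,t)-q^{(s)}(x)|$ then satisfies $d(x)\le C\delta+C\int_0^xd$. Hence $d\le C\delta$.

Comparing masses gives $|s-r_*|\le C\delta$. So the orbit eventually stays within $C\delta$ of $q_*$.

*Step 2: a spectral gap.* The linearized semigroup perturbs $U_tf=e^{-r_*t}f(\cdot+t)$ by the bounded operator $f\mapsto r_*Jf+f(0)(Jq_*-q_*)$. In the first term of its Dyson series, $J$ contributes

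$$r_*e^{-r_*t}\int_x^{x+t}\sigma'(y)\,f(x+t+\sigma(y)-y)\,dy .$$

The function $\sigma(y)-y$ is analytic and non-constant. So this expression integrates $f$ against a density that depends continuously on $x$ in $L^1(\mathbb T)$. By the Arzelà–Ascoli theorem it defines a compact operator.

The strong integral of a strongly continuous family of compact operators over a compact interval is compact [14]. Hence the rank-one contribution and all higher Dyson terms are compact too. Outside the disc of radius $e^{-r_*}$, the spectrum of the linearized time-one map therefore consists of isolated eigenvalues of finite multiplicity.

*Step 3: a cone argument.* Split the zero-mass space into its non-trivial unstable part and the complementary spectral subspace. Choose norms in which the first is expanded by at least $b$ and the second by at most $a$, with $1<a<b$.

Let $\Theta$ be the non-linear time-one map, and let $\mathcal B$ be a small closed ball about $q_*$ among functions of mass $K$. If the difference of two points of $\mathcal B$ is dominated by its unstable component, the same holds for their images under $\Theta$. That component also grows by a fixed factor greater than one.

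Consequently the closed set $\mathcal W$ of points whose iterates all stay in $\mathcal B$ meets each line in an unstable direction at most once. It has empty interior.

Each $\Theta^k$ is an open map, because (3) can be solved backward along an orbit. Also, $\mathcal P$ is the closure of its interior among functions of mass $K$. So $\mathcal P\cap\bigcup_k\Theta^{-k}\mathcal W$ is meagre in $\mathcal P$. For small $\delta$ it contains all the exceptional data, by Step 1. ∎

### B. The envelope equation

To follow oscillations of finite amplitude we introduce the slow time $\tau=c\varepsilon t/\pi$. For a $\pi$-periodic waveform $u(s,\tau)$, consider

$$\partial_\tau u=u\,(u-\xi),\qquad\xi(s)=\int_{-\infty}^su(s')^2\exp\Big(-\int_{s'}^su\Big)ds'.\tag{18}$$

Let $q_0\in C[0,\pi]$ be non-negative with integral $K$. Its two end values may differ. We take

$$u(s,0)=\frac{q_0(s)}{1+\int_0^sq_0},\qquad0\le s<\pi .\tag{19}$$

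The solution is $u=W/\mathcal E$, where

$$\partial_\tau W=\frac{W^2}{\mathcal E},\qquad\mathcal E(s)=\int_{-\infty}^sW,\qquad W(s+\pi)=(K+1)W(s),\tag{20}$$

and $W(\cdot,0)=q_0$ on $[0,\pi)$. To check this, note that $\mathcal E(0,0)=1$ and $\partial_\tau\mathcal E/\mathcal E=\xi$.

Equation (20) is a smooth ordinary differential equation in $C[0,\pi]$. It exists up to a maximal time $\tau_*$. Since $\partial_\tau W=uW$, the waveform is unbounded if $\tau_*<\infty$. At all times $\int_0^\pi u=L$.

The waveform (19) is constant only for $q_0=\rho e^{\rho x}$, which is the $L^1$ limit of $q_*$. Linearizing (18) there reproduces the term $2in\rho/(\rho+2in)$ in (11).

**Theorem 4.** *Fix $K>0$. Take uniformly bounded initial data in $\mathcal P$ that converge to $q_0$ in $L^1$ as $\varepsilon\to0$. Let $0<\tau_1<\tau_*$ and $t_1=\pi\tau_1/(c\varepsilon)$. Along any sequence $\varepsilon\to0$ for which $r$ is uniformly bounded on $[0,t_1+\pi]$,*

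$$\sup_{\pi\le T\le t_1}\int_{T-\pi}^T\big|r(t)-u(t+\tau,\tau)\big|\,dt\longrightarrow0,\qquad\tau=\frac{c\varepsilon t}\pi .$$

*The boundedness assumption holds automatically if $\tau_1$ is small enough.*

The proof is given in Appendix B.

### C. Growth of the population bursts

**Theorem 5.** *Take $K$ and initial data as in Theorem 4, with $q_0\ne\rho e^{\rho x}$. This includes every fixed datum in $\mathcal P$.*

*(a) For every convex $\Phi\in C^1$, the integral $\int_0^\pi\Phi(u)\,ds$ is non-decreasing in $\tau$. The integral $\int_0^\pi u^2ds$ is strictly increasing.*

*(b) For every $M>1$ there is $C_M$ such that, for all large $\alpha$, the rate satisfies $\max r\ge M\min r$ on some interval of length $\pi$ in $[0,C_M\alpha]$.*

*(c) If $q_0$ is sufficiently close in $C^1[0,\pi]$ to the constant $K/\pi$, then $\tau_*<\infty$. In that case there is $C$ such that $\max_{t\le C\alpha}r(t)\to\infty$ as $\alpha\to\infty$.*

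Parts (b) and (c) concern solutions of the full equation (3) and assume no bound on the rate.

*Proof.* (a) We have $\xi=\Pi u$, where

$$\Pi(s,ds')=u(s')\,e^{-\int_{s'}^su}\,\mathbf 1_{s'<s}\,ds'$$

is a probability kernel. Projected to the circle, it preserves the measure $u\,ds$, because $\int_{s'}^\infty u(s)e^{-\int_{s'}^su}ds=1$. Convexity and Jensen's inequality give

$$\frac d{d\tau}\int\Phi(u)=\int u\,\Phi'(u)(u-\Pi u)\ge\int u\,[\Phi(u)-\Pi\Phi(u)]=0 .$$

Summing over periods shows that $\Pi(s,ds')\ge u(s')\,ds'/K$ on the circle. With $h=L^{-1}\int u^2$, we obtain

$$\frac d{d\tau}\int u^2=\iint u(s)\,[u(s)-u(s')]^2\,\Pi(s,ds')\,ds\ \ge\ \frac{2L}K\int u\,(u-h)^2.\tag{21}$$

The derivative can vanish only if $u$ is constant on $\{u>0\}$. By continuity on $[0,\pi)$ this would force $u\equiv\rho$. That is impossible, because $h(\tau)\ge h(0)>\rho$.

(b) Suppose first that $\rho/M\le u\le MK/\pi$ for all $\tau<\tau_*$. Then $\tau_*=\infty$, and $h$ increases to a finite limit $h_\infty>\rho$. By (21), $u\to h_\infty$ in $L^2$ along a sequence of times. This contradicts $\int u=\pi\rho$. So at some time $\tau_1>0$ one of the two bounds fails on an interval.

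Now suppose that, along a sequence $\varepsilon\to0$, we had $\max r<M\min r$ on every interval of length $\pi$ in $[0,t_1+\pi]$. By (8), $\rho/M\le r\le MK/\pi$ there. Theorem 4 transfers both bounds to $u(\cdot,\tau_1)$, a contradiction.

(c) The function $p=1/W$ satisfies $\partial_\tau p=-1/\mathcal E$. Therefore

$$\partial_sp(s,\tau)=\partial_sp(s,0)+\int_0^\tau\frac W{\mathcal E^2}\,d\tau' .$$

At a small fixed time $\tau_0$, the integral is bounded below by a positive constant, uniformly for $q_0$ near $K/\pi$. If $q_0'$ is small, it follows that $\partial_sp\ge c_1$ on $[0,\pi)$ for all $\tau\ge\tau_0$. Hence

$$K\mathcal E(0,\tau)=\int_0^\pi\frac{ds}p\le\frac1{c_1}\ln\Big(1+\frac{c_1\pi}{p(0,\tau)}\Big).$$

The right side is integrable in $p(0,\tau)$ near zero. So the equation $\partial_\tau p(0,\tau)=-1/\mathcal E(0,\tau)$ would drive $p(0,\tau)$ to zero in finite time, and $\tau_*<\infty$.

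If $r$ were bounded on $[0,\pi\tau_*/(c\varepsilon)]$ along a sequence, Theorem 4 would bound $u$ on $[0,\tau_*)$. This is impossible. ∎

## V. Summary and Discussion

For every fixed in-degree, sufficiently large pulses destabilize the asynchronous state of the CMF, and generic solutions then oscillate forever. No delay or synaptic filtering is involved.

The analysis refines the picture of cluster activation. If every pulse reset its target perfectly, the integral in (7) would vanish and the identity would read $\int_t^{t+\pi}r=\ln(K+1)$. This fixes the period, but it leaves the waveform free. Perfect resetting is therefore neutral, which accounts for the many weakly damped modes reported in [5].

The same identity fixes the ratio of the oscillation frequency to the firing rate at $K/\ln(K+1)$. For $K=10$ this is $4.17$, to be compared with the value $4$ measured in [5].

Amplification comes from the fraction $\varepsilon r/K$ of neurons that are too close to firing to be stopped. Pulses arrive at rate $r$, so this protection acts at a rate proportional to $r^2$. It favors the moments of the cycle when the activity is already high. The term $u\xi$ in (18) then restores the spike count per cycle.

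Several questions remain open.

- Our thresholds depend on $K$. We do not obtain a single value of $i_0/g_0^2$ that works for all in-degrees, nor the re-entrant Hopf line of [5].
- The periodic solutions of Theorem 2 are not the large cycles seen in simulations, and we make no claim about their stability.
- The amplitude in Theorem 3 is not quantified, and Theorem 5 concerns times of order $\alpha$. We expect the blow-up to saturate in a stable cycle with bursts of width $O(\varepsilon)$, but we have not proved this.
- All results concern Eq. (1). For a network with fixed connections and finite $K$, the Poisson input remains a modelling assumption.

## Appendix A: High frequencies

We prove (15) for $\omega=\operatorname{Im}\lambda\ge\alpha$ and $0\le\operatorname{Re}\lambda\le\Lambda$. As before, $r=r_*$ and $z=\lambda+r$. Set

$$I_1=\int_0^\pi e^{z\phi}q_*\,dx,\qquad I_2=\int_0^\pi(e^{z\phi}-e^{z\varepsilon})\,v\,dx .$$

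Since $q_*'=r(q_*-Jq_*)$, integration by parts gives, for every $\lambda$,

$$\lambda\int_0^\pi e^{z(\pi-y)}q_*\,dy=r\,(e^{z\pi}-1-I_1).$$

At $\lambda=0$ this says that $\int e^{r\phi}q_*=e^{r\pi}-1$. Hence $\int|e^{z\phi}|q_*\le|e^{z\pi}|-1$ for $\operatorname{Re}\lambda\ge0$.

Inserting the same identity into (13) gives

$$(\lambda/r+e^{z\varepsilon})\,\mathcal D=\frac z\lambda\,(e^{z\pi}-1-I_1)-I_2 .$$

Therefore

$$C|F|\ge\Gamma-|I_2|,\qquad\Gamma=\min_\theta\int_0^\pi[1-\cos(\omega\phi-\theta)]\,q_*\,dx.\tag{A1}$$

*Lower bound on $\Gamma$.* We have $q_*\ge r$. The image of $dx$ under $\phi$ has density

$$|\phi'(y)|=\big[\sin^2y+(1+\alpha^2)\sin^2(y-y_*)\big]^{-1}.$$

Put $s_0=\max(2\pi/\omega,\varepsilon^2)$. On $[y_*,y_*+s_0]$ this density is at least $c_1\varepsilon^2/s_0^2$, and $1-\cos(\omega y-\theta)$ has integral at least $s_0/2$. Thus $\Gamma\ge c_1\min(\omega\varepsilon^2,1)$.

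*Upper bound on $I_2$.* The total variation of $q_*$ is at most $2rK$. So (13) gives

$$|v(x)-re^{zx}|\le C(\varepsilon+\sigma(x)).\tag{A2}$$

On $[3\varepsilon,\pi-\varepsilon]$, the function $1/(1+\phi')$ has two monotone pieces and takes values in $[1,4/3+o(1)]$. Integration by parts gives

$$\Big|\int_{3\varepsilon}^{\pi-\varepsilon}(e^{z\phi}-e^{z\varepsilon})e^{zx}dx\Big|\le\Big(\frac{10}3+2+o(1)\Big)\frac{|e^{z\pi}|}\omega.\tag{A3}$$

Hence $|I_2|\le C\varepsilon$. This proves (15) when $\omega\varepsilon$ exceeds a large constant.

*Bounded $\omega\varepsilon$.* Suppose that $F=o(\varepsilon)$ along a sequence with $\omega\varepsilon\to\kappa\ge1$. By (14), $e^{\lambda\pi}\to1-c+ce^{i\kappa}$. Since $|e^{\lambda\pi}|\ge1$, the number $\kappa$ is a positive multiple of $2\pi$, and $e^{z\pi}\to K+1$.

By (A1), $\Gamma\to0$, so the minimizing $\theta$ satisfies $\theta-\omega\varepsilon\to0$ modulo $2\pi$. Put $x=\varepsilon(1+s)$ modulo $\pi$. For $s>0$ and for $s<-2$ we have $\omega(\phi-\varepsilon)\to\kappa/s$. By (10), $q_*$ tends to $\rho$ in the first range and to $(K+1)\rho$ in the second. Fatou's lemma gives

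$$\liminf\frac\Gamma{\rho\varepsilon}\ge\int_0^\infty\Big(1-\cos\frac\kappa s\Big)ds+(K+1)\int_2^\infty\Big(1-\cos\frac\kappa s\Big)ds\ge\pi^2+4(K+1).$$

The first integral equals $\pi\kappa/2$. For the second we used $1-\cos y\ge2y^2/\pi^2$ on $[0,\pi]$.

We now bound $\limsup|I_2|/(\rho\varepsilon)$ on four intervals.

- By (A2), $[0,\varepsilon]$ contributes at most $K+2$.
- By (A2), $[\varepsilon,3\varepsilon]$ contributes at most $4$.
- On $[3\varepsilon,\pi-\varepsilon]$, the error in (A2) contributes $o(1)$, by Lemma 1(b) and because $\int|e^{z\phi}-e^{z\varepsilon}|\to0$. The main term contributes at most $K+1$, by (A3) and $16/3<2\pi$.
- On $[\pi-\varepsilon,\pi]$, integrate the equation for $v$ backward from $v(\pi)=r+\lambda\mathcal D\to\rho$. This gives $|v(x)|\le\rho+o(1)+C(\pi-\sigma(x))$, so the interval contributes at most $2$.

The total is $2K+9$, which is less than $\pi^2+4(K+1)$. This contradicts (A1) and $F=o(\varepsilon)$. ∎

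## Appendix B: Derivation of the envelope equation

At $x=\pi$, Eq. (6) is the recursion

$$w(t+\pi)=w(t)+\int_0^\pi w(t+y)\,k(t,y)\,dy,\qquad k(t,y)=|\phi'(y)|\,q(\phi(y),t+y).\tag{B1}$$

Assume $r\le M$ on $[0,t_1+\pi]$. Constants may now depend on $M$, $\tau_1$ and $q_0$. For $t\le t_1$, both $q$ and $\partial_tQ$ are bounded, and $E\asymp e^{\rho t}$ by (9).

We use two identities. The first follows from (6), and the second from differentiating $Q(\sigma(x-y),t+y)$ in $y$:

$$q(x,t)=r(t+x)+O(x),\tag{B2}$$

$$\int_0^aJq(x-y,t+y)\,dy=Q(\sigma(x),t)-Q(\sigma(x-a),t+a)+O(a).\tag{B3}$$

### 1. An approximate solution

Mollify $W$ and $\mathcal E$ in $s$ at scale $\delta$, and put $u^\delta=W^\delta/\mathcal E^\delta$. Let $\bar w$, $\bar E$ and $\bar r$ be the values of $W^\delta$, $\mathcal E^\delta$ and $u^\delta$ at $(t+\tau,\tau)$. The functions $e^{-\rho t}\bar w$ and $\bar r$ are bounded independently of $\delta$.

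We write $\mathcal R$ for any function of $t$ bounded by

$$o(1)+C\int|r-\bar r|(t+y)\,m(dy),$$

where $m$ is a probability measure on $[-\pi,\pi]$ that does not depend on $t$. The constant $C$ is independent of $\delta$, and $o(1)$ refers to $\varepsilon\to0$ at fixed $\delta$.

We claim that, for $\pi\le t\le t_1-\pi$,

$$\int_0^\pi\bar w(t+y)k\,dy=K\bar w(t)+K\varepsilon\bar w'(t)+\varepsilon\bar r(t)[\bar w(t+\pi)-\bar w(t)]+\varepsilon e^{\rho t}\mathcal R.\tag{B4}$$

*The range $y\ge2\varepsilon$.* By Lemma 1(a), the measure $|\phi'|dy$ has mass $\varepsilon+o(\varepsilon)$ within $\sqrt\varepsilon$ of each end of $[2\varepsilon,\pi]$, and mass $o(\varepsilon)$ elsewhere. Also $\bar r(t+\pi)=\bar r(t)+o(1)$. By (B2), this range contributes

$$\varepsilon\bar r(t)[\bar w(t)+\bar w(t+\pi)]+\varepsilon e^{\rho t}\mathcal R .$$

*The range $y\le2\varepsilon$.* Put $Z(y)=Q(\phi(y),t+y)$, so that $k=-Z'+\partial_tQ$. Integration by parts gives the contribution

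$$K\bar w(t)-\bar w(t+2\varepsilon)Z(2\varepsilon)+\int_0^{2\varepsilon}\bar w'Z\,dy+\int_0^{2\varepsilon}\bar w\,\partial_tQ\,dy .$$

By (B2), $Z(2\varepsilon)=2\varepsilon\bar r(t)+\varepsilon\mathcal R$. By Lemma 1(b), $\int_0^{2\varepsilon}Z=K\varepsilon+O(\eta)$. It remains to show that $\int_0^{2\varepsilon}|\partial_tQ|\,dy=\varepsilon\mathcal R$.

By Lemma 1(b), outside a set of $y$ of measure $o(\varepsilon)$, the point $x=\phi(y)$ is within $2\sqrt\varepsilon$ of $0$ or of $\pi$. Near $0$, Eqs. (4) and (B2) give $\partial_tQ=\mathcal R$.

Near $\pi$, write $x=\pi-a$ and $s=t+y$. Integrate (5) from the point $(\pi,s-a)$. Using $k\le C|\phi'|$ and then (B3), we get

$$q(x,s)=\bar r(t)\Big[1+\int_0^ak(s-a,y')\,dy'\Big]+\mathcal R=\bar r(t)\,[1+K-Q(\sigma(x),s)]+\mathcal R .$$

Now (4) gives $\partial_tQ=\bar r\,(K-Q)+\mathcal R=\mathcal R$. This proves (B4). For $t<\pi$ the same computation holds with a bounded remainder in place of $\mathcal R$.

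On the other hand, Taylor expansion gives

$$\bar w(t+\pi)=(K+1)\bar w+K\varepsilon\,(\bar w'+\partial_\tau W^\delta)+o(\varepsilon)e^{\rho t}.$$

So $\bar w$ solves (B1) with the residual

$$K\varepsilon\,(\partial_\tau W^\delta-u^\delta W^\delta)+\varepsilon e^{\rho t}\mathcal R .$$

By (20), the function $e^{-\rho s}(\partial_\tau W^\delta-u^\delta W^\delta)$ has $L^1$ norm at most $\beta(\delta)$ on each period, uniformly for $\tau\le\tau_1$. Here and below $\beta(\delta)$ denotes a quantity that tends to zero with $\delta$.

### 2. Stability

Let $\zeta=e^{-\rho t}|w-\bar w|$, which is bounded. Subtract the two recursions, multiply by $e^{-\rho t}$, and integrate over $0\le t\le T-\pi$.

At fixed $s=t+y$, the kernel is $Jq(\pi-y,s)$. Its total mass in $y$ is exactly $K$, and all but $O(\varepsilon)$ of it lies in $y\le2\varepsilon$. Hence

$$(K+1)\int_\pi^T\zeta\le\int_0^{T-\pi}\zeta+K\int_0^{T-\pi+2\varepsilon}\zeta+C\varepsilon\int_0^T\big(\zeta+|r-\bar r|\big)+\beta(\delta)+o(1).$$

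Since $\bar E'=\bar w+O(\varepsilon e^{\rho t})$ and $\bar E(0)=1+O(\delta)$, we also have

$$|r-\bar r|(t)\le C\Big[\zeta(t)+\int_0^te^{-\rho(t-s)}\zeta(s)\,ds+\varepsilon+\delta\Big].\tag{B5}$$

By (6), $w(t)=q(t,0)+O(\varepsilon)$ for $t\le\pi-2\varepsilon$. So $\int_0^\pi\zeta\le\beta(\delta)+o(1)$. Combining these estimates,

$$\int_{T-\pi}^T\zeta\le C\varepsilon\int_0^T\zeta+\beta(\delta)+o(1).$$

Because $\varepsilon t_1$ is bounded, Gronwall's lemma bounds the left side by $C\beta(\delta)+o(1)$, uniformly in $T\le t_1$. Use (B5), let $\varepsilon\to0$, and then let $\delta\to0$. This proves the convergence in Theorem 4.

### 3. The bound for short slow times

Let $m_0$ bound the initial data, and put $M=(K+1)^2m_0+1$. We work up to the first time at which $r=M$, and at most up to time $1/\varepsilon$.

By (8), every value of $q$ entering (6) is then at most $e^KM$. Split the integral in (6) at $y=2\varepsilon$ and use (B3). This gives

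$$w(t+x)\le E(t)q(x,t)+K\max_{[t,t+2\varepsilon]}w+C\varepsilon e^{\rho t}.$$

The middle term can be dropped if $x\le\pi-2\varepsilon$.

Taking $t=0$ yields $w\le(K+1)m_0+C\varepsilon$ on $[0,\pi]$. Taking $x=\pi$ and iterating yields

$$e^{-\rho t}w(t)\le(K+1)m_0+C\varepsilon(1+t).$$

By (8), $E(t)\ge e^{\rho t}/(K+1)$. Therefore $r<M$ as long as $\varepsilon t$ stays below a small constant. ∎
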